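\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\wh}{\widehat}
\newcommand{\bFP}{\beta_{FP}}
\newcommand{\bo}{\widehat\beta_{\mathrm{o.clb}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{\bf Attaining the Efficiency Bound for Regression Analyses That Integrate Two Complex Surveys: A Design-Optimal Calibration Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A small survey that measures a costly covariate can borrow strength from a larger survey of the same population. Lu and Wang (2026) showed that calibration on the scores of a surrogate model gives consistent, asymptotically normal estimators of finite-population regression coefficients under complex designs. We strengthen their theorem from validity to optimality. For stratified multistage designs with clusters drawn with replacement, we determine the exact local asymptotic minimax risk over all estimators based on the two data files. One set of calibration weights attains it for every working model, with no smoothness assumption on the population and with only summary statistics from the external survey. The gain over surrogate-model calibration, and over the augmentation that is efficient for independent observations, can be arbitrarily large. We also determine how many released totals can be fully exploited, uniformly over populations, when $m$ internal clusters are sampled. The threshold has order $\sqrt m$ with two clusters per stratum and order $m/\log m$ with three. Consistent variance estimators are provided.
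\end{abstract}

\section{Introduction}

Health surveys often measure an expensive covariate on a small ``internal'' sample, while the outcome and the other covariates are also recorded in a larger ``external'' survey. The National Health and Nutrition Examination Survey (NHANES) and the National Health Interview Survey are one such pair. Both select primary sampling units (PSUs) within strata and then subsample individuals. The value of the external data therefore depends on two designs as well as on how well the missing covariate can be predicted.

Lu and Wang (2026) calibrate the internal weights on the scores of a surrogate regression. Their Theorem~3.1 expresses the result as an augmented estimator, from which they obtain design consistency and asymptotic normality. Their Theorem~4.2 treats external summary data. Neither the calibration variables nor the augmentation coefficient is chosen to minimize the design variance, and their simulations show that the summary-data estimator can be less precise than the internal estimator. They list better prediction, and weights that account for external sampling error, as open problems.

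Optimality is well understood within a given class of augmentations. For a fixed list of auxiliary variables, the optimal regression estimator is due to Montanari (1987) and Rao (1994), with two-survey versions by Hidiroglou (2001) and Merkouris (2004). Broska and Howes (2026) treat tuned prediction-powered estimators under clustering. Sinai et al.\ (2026) minimize the design variance over a working model class when the auxiliary variables are known for the whole population. These results leave open whether an estimator outside the class could do better.

Lower bounds over general estimators are available when individuals are generated independently. The efficient augmentation is then a conditional mean of the score (Robins et al., 1994; Ji et al., 2025). Chiba and Morikawa (2026) extend this theory to dependent non-informative designs, with independent, identically distributed population units and fully observed covariates. An et al.\ (2026) study cross-fitted model-assisted estimators. In our problem the population is fixed, people in the same PSU resemble each other, and selection may be informative. The conditional mean is then no longer the efficient augmentation.

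In this paper we prove three results. First, a ridge version of optimal calibration has an expansion of the form obtained by Lu and Wang, and its variance is asymptotically no larger than that given by any augmentation function (Theorem~\ref{thm:upper}). Second, no estimator of any form improves on it in the local minimax sense, even with the external microdata (Theorem~\ref{thm:lower}). Third, we find the largest order of the number of external totals for which the optimal expansion can be achieved (Theorem~\ref{thm:dim}). Growing dimension has been studied for particular calibration estimators (Chauvet and Goga, 2022), and in randomized experiments the square-root barrier can be passed by bias correction (Lei and Ding, 2021). We show that with two PSUs per stratum no correction can pass it.

Section 2 gives the setting. Section 3 derives the efficiency bound for microdata and attains it. Section 4 treats the size of a summary release. Section 5 covers variance estimation, Section 6 compares the methods in an example, and Section 7 discusses limitations. Conditions and proofs are in the Supplementary Materials.

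\section{Model and Notation}

Individual $i$ of the finite population (FP) $\mathcal U=\{1,\dots,N\}$ has an outcome $y_i$, covariates $x_i=(x_{1,i}^\top,x_{2,i})^\top\in\mathbb R^p$ and ancillary variables $z_i$. The external sample $s_2$ records $a_i=(y_i,x_{1,i},z_i)\in\mathcal A$. The internal sample $s_1$ records $v_i=(a_i,x_{2,i})\in\mathcal A\times\mathcal X$. Here $\mathcal A$ and $\mathcal X$ are closed Euclidean sets. We keep the two assumptions of Lu and Wang.
\begin{description}
\item[(A.1)] Both samples are probability samples of $\mathcal U$ with positive inclusion probabilities.
\item[(A.2)] The two samples are independent.
\end{description}
All limits refer to sequences of populations and designs in which $p$ is fixed and the number $m$ of internal PSUs tends to infinity.

Let $\omega_i=w_i/\bar N$ be the sampling weight divided by a nominal population size $\bar N$, with $\bar N/N\to1$. Our estimator uses $\bar N$ only to set the scale of a ridge constant. For functions $f,f'$ and $k=1,2$, write
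\[
Tf=\frac1{\bar N}\sum_{i\in\mathcal U}f(v_i),\qquad
\wh T_kf=\sum_{i\in s_k}\omega_if(v_i),\qquad
V_k(f,f')=\operatorname{Cov}(\wh T_kf,\wh T_kf').
\]
When $k=2$, functions depend on $a$ only. Each survey has a variance estimator
$\wh V_k(f,f')=\sum_{i,i'\in s_k}q_{ii'}f(v_i)f'(v_{i'})^\top$.
We abbreviate $V_k(f,f)$ to $V_k(f)$, and likewise for other bilinear forms. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm.

The working model has identity, logit or log link $g$ and score $u_\beta=\{y-g^{-1}(\beta^\top x)\}x$. It need not be correct. The target $\bFP$ solves $Tu_\beta=0$, and the internal estimator $\wh\beta_{s_1}$ solves $\wh T_1u_\beta=0$. With dots denoting derivatives in $\beta$, the influence function is
\[
\Delta=J^{-1}u_{\bFP},\qquad J=-T\dot u_{\bFP}.
\]

Our main example is the \emph{with-replacement (WR) design} of Krewski and Rao (1981). Strata are sampled independently, and stratum $h$ contributes $r_h\ge2$ independent, identically distributed \emph{draws}. A draw selects a PSU and then subsamples it by an arbitrary, possibly informative, design. The weight $w_i$ is the reciprocal of the expected number of selections of $i$. If $t_jf$ is the contribution of draw $j$ to $\wh T_kf$, then
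\[
\wh V_k(f,f')=\sum_h\frac{r_h}{r_h-1}\sum_{j\in h}(t_jf-\bar t_hf)(t_jf'-\bar t_hf')^\top .
\]
We include in this definition the requirement that no draw dominates: $t_j1\le K/m$ in both surveys, for a constant $K$. The strata and PSUs of the two surveys may be unrelated.

\section{Efficient Weight Calibration with Micro Data of $s_2$}

For any function $\psi(a)$, the statistic
\begin{equation}\label{eq:L}
\mathcal L(\psi)=\wh T_1(\Delta-\psi)+\wh T_2\psi
\end{equation}
has mean zero and variance $V_1(\Delta-\psi)+V_2(\psi)$. To first order, both estimators of Lu and Wang have errors of this form, with $\psi$ a linear transformation of the surrogate score.

Under Conditions C1--C3 of Section~\ref{s:cond}, the population distribution has a limit $\mu$, the function $\Delta$ has a limit $\Delta_0$, and $mV_k$ has a limit $\Gamma_k$. Define the matrix $V^*$ by
\begin{equation}\label{eq:Vstar}
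c^\top V^*c=\inf_{\psi}\bigl\{\Gamma_1(c^\top\Delta_0-\psi)+\Gamma_2(\psi)\bigr\},\qquad c\in\mathbb R^p,
\end{equation}
where $\psi$ ranges over all $\mu$-square-integrable functions of $a$. The right side is a squared distance to a linear subspace, so it is a quadratic form in $c$.

To attain $V^*$, fix a \emph{dictionary} $b_1,b_2,\dots$ of continuous functions of $a$ such that $\sum_l\|b_l\|_\infty^2\le1$ and the span is dense in $L^2$ of every probability measure. One may enumerate the sines and cosines with rational frequency vectors and multiply the $l$th by $2^{-l}$. Put $b=(b_1,\dots,b_d)^\top$. The following algorithm combines optimal regression weights with the ridge device of Bardsley and Chambers (1984).

\begin{algorithm}[Design-optimal calibration]\label{alg:1}\leavevmode
\begin{enumerate}[label=\alph*:,nosep]
\item Input the microdata of $s_1$, the statistics $\wh T_2b$ and $\wh V_2(b)$, and a constant $\lambda\ge0$.
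\item Compute $D=\wh T_2b-\wh T_1b$ and $\wh\Sigma=\wh V_1(b)+\wh V_2(b)+\lambda I$.
\item For $i\in s_1$, set $F_i=1+\omega_i^{-1}\sum_{i'\in s_1}q_{ii'}\,b(a_{i'})^\top\wh\Sigma^{-1}D$.
\item Let $\bo$ be the root of $\sum_{i\in s_1}w_iF_iu_\beta(v_i)=0$ nearest to $\wh\beta_{s_1}$.
\end{enumerate}
\end{algorithm}

\noindent The estimator may be defined arbitrarily when a root or an inverse fails to exist. The corresponding population quantities are
\begin{equation}\label{eq:Theta}
\Sigma=V_1(b)+V_2(b)+\lambda I,\qquad
\Theta=\Sigma^{-1}V_1(b,\Delta),\qquad
\Omega=\Var\{\mathcal L(\Theta^\top b)\}.
\end{equation}

\begin{theorem}[Efficiency of the Calibration Estimator]\label{thm:upper}
Assume (A.1), (A.2) and C1--C4. Let $\lambda=m^{-5/4}$, and let $d\to\infty$ at any rate. Then $\max_i|F_i-1|=O_p(m^{-1/4})$ and
\begin{equation}\label{eq:exp}
\bo=\wh\beta_{s_1}+\Theta^\top(\wh T_2b-\wh T_1b)+o_p(m^{-1/2}).
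\end{equation}
The sequence $m\Omega$ is bounded. Along any subsequence on which $m\Omega\to V$,
\[
\sqrt m\,(\bo-\bFP)\xrightarrow{d}N(0,V),\qquad\text{and}\qquad V\preceq V^*.
\]
\end{theorem}

The design conditions C3--C4 hold for all WR designs, and also for a broad class of finely stratified designs without replacement (Lemma~\ref{lem:design}).

We next compare $\bo$ with arbitrary estimators. A \emph{microdata estimator} is any function, possibly randomized, of $\bar N$ and the two data files. A file lists the stratum, draw number, weight and observed variables of each sampled individual.

A lower bound must consider more than one population. Take two sequences $\mathcal P,\mathcal P'$ of populations with WR designs that satisfy (A.1), (A.2) and C1--C2. Call them \emph{neighbors}, written $\mathcal P'\sim\mathcal P$, if they have the same numbers of strata and draws, their targets have the same limit, and in each survey corresponding draws can be coupled so that
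\begin{equation}\label{eq:nb}
\sum_jE|t_jf-t'_jf|\to0\qquad\text{for every bounded continuous }f.
\end{equation}
Thus the weighted data of a typical draw have asymptotically the same law. Neighbors share $\mu$, $\Gamma_1$, $\Gamma_2$ and $V^*$.

\begin{theorem}[Exact Efficiency Bound]\label{thm:lower}
Let $\mathcal P$ be such a sequence, let $c\in\mathbb R^p$, and let $\ell\ge0$ be bounded, continuous, even and nondecreasing on $[0,\infty)$. Then, with $Z\sim N(0,1)$,
\[
\inf_{\widetilde\beta}\ \sup_{\mathcal P'\sim\mathcal P}\ \limsup_{m\to\infty}
E_{\mathcal P'}\,\ell\bigl\{\sqrt m\,c^\top(\widetilde\beta-\bFP')\bigr\}
=E\,\ell\bigl\{(c^\top V^*c)^{1/2}Z\bigr\}.
\]
The infimum is over all sequences of microdata estimators. The estimator of Theorem~\ref{thm:upper} attains it for all $\mathcal P$, $c$ and $\ell$ simultaneously.
\end{theorem}

\noindent The proofs are in Sections~\ref{s:upper} and~\ref{s:lower}.

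\medskip
\textit{Remark.} By \eqref{eq:Vstar}, $\bo$ is asymptotically at least as precise as $\wh\beta_{s_1}$ for every contrast. It is also at least as precise as both estimators of Lu and Wang, for every fixed surrogate. Its weights are positive with probability tending to one and do not depend on the working model. For independent individual observations with $n_1/n_2\to\varphi$, the minimizer in \eqref{eq:Vstar} is $E_\mu(c^\top\Delta_0\mid a)/(1+\varphi)$, and $V^*$ is the classical missing-data bound. Under clustering the minimizer can be very different (Section~6).

\section{Weight Calibration with Summary Data of $s_2$}

Algorithm~\ref{alg:1} uses $s_2$ only through $\wh T_2b$ and $\wh V_2(b)$. By Theorem~\ref{thm:lower}, a release of slowly growing length is therefore as valuable, to first order, as the microdata. The external agency can prepare it without knowing the internal data or the regression of interest.

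Now suppose that the release consists of these two statistics for $d$ \emph{arbitrary} variables $b$, which may change with $m$. We ask how large $d$ can be if all the variables are to be used optimally. In this section $\lambda=0$, and an estimator is any function of $\bar N$, the internal file and the release.

Let $\mathcal C_r(m,d)$ be the class of populations, variables $b$ and WR designs that have exactly $r$ draws in every stratum of both surveys and satisfy (A.1), (A.2) and C5--C6, for a fixed $K\ge16$. These last two conditions replace C1--C4 and consist of boundedness and kurtosis requirements. Call $\widetilde\beta$ \emph{oracle-equivalent} if, along every sequence from the class,
\begin{equation}\label{eq:oracle}
\widetilde\beta-\bFP=\mathcal L(\Theta^\top b)+o_p\{(\tr\Omega)^{1/2}\}.
\end{equation}
The remainder is measured against the optimal standard error, which may be $o(m^{-1/2})$.

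For $r=3$ we use sample splitting, in the tradition of Mickey (1959) and Chernozhukov et al.\ (2018). Karim (2026) analyzes the error caused by holding out whole strata. Each of our folds contains one draw from every stratum.

\begin{algorithm}[Calibration with three PSUs per stratum]\label{alg:2}\leavevmode
\begin{enumerate}[label=\alph*:,nosep]
\item For $l=1,2,3$, let $D_l$ be the contribution to $D$ of the $l$th draws of all strata of both surveys.
\item Let $\wh V_k^{(l)}$ be $3/2$ times the WR variance estimator computed from the other two draws, with unchanged weights. Put $\wh\Sigma_l=\wh V_1^{(l)}(b)+\wh V_2^{(l)}(b)$.
\item Let $\bo$ be the root nearest to $\wh\beta_{s_1}$ of
$\wh T_1u_\beta+\sum_l\wh V_1^{(l)}(u_\beta,b)\wh\Sigma_l^{-1}D_l=0$.
\end{enumerate}
\end{algorithm}

\noindent This is again a reweighting of $s_1$. When $r=3$, the release includes the three external vectors and three external matrices that it needs.

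\begin{theorem}[Number of Usable Summary Statistics]\label{thm:dim}
The positive statements below hold for every working model of Section~2. The lower bounds hold already for the linear model with $x=(1,x_2)^\top$.
\begin{enumerate}[label=(\roman*)]
\item Let $r=2$ and $d\le m/2$. If $d=o(\sqrt m)$, Algorithm~\ref{alg:1} is oracle-equivalent. Otherwise no estimator is. Moreover, for each even $m$ and each such $d$,
\begin{equation}\label{eq:finite}
\inf_{\widetilde\beta}\ \sup_{\mathcal C_2(m,d)}\frac{E|\widetilde\beta-\bFP|^2}{\tr\Omega}\ \ge\ 1+\frac{2d^2}{m}.
\end{equation}
\item Let $r=3$. If $d\le m/(48K\log m)$, Algorithm~\ref{alg:2} is oracle-equivalent. If $d\ge2m/\log m$, no estimator is.
\end{enumerate}
\end{theorem}

\noindent The proof is in Section~\ref{s:dim}.

\medskip
\textit{Remark.} Estimating $\Theta$ creates a bias that depends on within-stratum third moments. When stratum means are unknown, two draws reveal within-stratum variation only through their difference. That difference is symmetrically distributed, so it hides the sign of the bias. A third draw allows $\Theta$ to be estimated independently of the data to which it is applied.

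\section{Sampling Variance and Variance Estimation}

For either algorithm, put $\wh J=-\wh T_1\dot u_{\bo}$, $\wh\Delta=\wh J^{-1}u_{\bo}$ and $\wh\Theta=\wh\Sigma^{-1}\wh V_1(b,\wh\Delta)$. The linearization variance estimator is
\[
\wh\Omega=\wh V_1(\wh\Delta-\wh\Theta^\top b)+\wh\Theta^\top\wh V_2(b)\,\wh\Theta .
\]
It accounts for both designs and needs no external microdata.

\begin{theorem}[Consistency of the Variance Estimator]\label{thm:var}
In the setting of Theorem~\ref{thm:upper}, $\wh\Omega-\Omega=o_p(s^2)$ with $s^2=1/m$. In the positive cases of Theorem~\ref{thm:dim}, the same holds with $s^2=\tr\Omega$. In both settings, if $\liminf c^\top\Omega c/s^2>0$, then
\[
c^\top(\bo-\bFP)\big/(c^\top\wh\Omega c)^{1/2}\xrightarrow{d}N(0,1).
\]
\end{theorem}

\section{Analytical Comparison}

\subsection{Population and Design}

Let half of the PSUs have $U=1$ and half have $U=-1$, where $U$ is unobserved. Let $\chi$ be a $\pm1$-valued step function on $[0,1]$ with integral zero. The PSUs have equal, diverging sizes and the following limiting composition. The covariate $Z_1$ has density $1+\rho U\chi$ on $[0,1]$. The covariates $Z_2$ and $X_2$ are independent fair signs. An independent fair coin sets $W=U$ or $W=Z_2$, and the outcome is $Y=WX_2$.

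We regress $Y$ linearly on $(1,Z_1,Z_2,X_2)$, with $X_2$ expensive. The limiting coefficients are zero, and the influence function for the coefficient of $X_2$ is $W$. Both surveys draw PSUs with equal probabilities and take a simple random sample of $\bar n$ individuals per draw. The external number of draws is of larger order than $m$. Hence
\[
\Gamma_1(f)=\Var E(f\mid U)+\bar n^{-1}E\Var(f\mid U),\qquad\Gamma_2=0.
\]
Take $\rho=\bar n^{-1/3}$. Given any finite list of calibration variables, choose $\chi$ orthogonal to their conditional means given $Z_1$. This is possible because finitely many integrable functions on $[0,1]$ are always orthogonal to some $\pm1$-valued step function (Hobby and Rice, 1965).

\subsection{Results}

Table~\ref{tab} is derived in Section~\ref{s:ex}. As $\bar n$ grows, the variance of every competitor stays of order one, while that of $\bo$ tends to zero. In particular, no finite list fixed in advance is efficient for all populations.

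\begin{table}[ht]
\centering
\caption{Asymptotic variance of $\sqrt m$ times the error for the coefficient of $X_2$.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Estimator & General $\bar n$ & $\bar n=64$\\
\midrule
Internal sample only & $1/4+3/(4\bar n)$ & $0.2617$\\
Lu and Wang, any surrogate and any coefficient & $\ge1/4+3/(4\bar n)$ & $\ge0.2617$\\
Optimal regression on the given list & $\ge1/4$ & $\ge0.25$\\
Conditional mean with the best tuning matrix & $\ge1/4-\bar n^{-1/3}$ & $0.187$\\
Proposed $\bo$ & $\le\bar n^{-1/3}/4+1/(2\bar n)$ & $\le0.071$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

The augmented form found by Lu and Wang is rich enough to be efficient among all estimators, provided that the augmentation is chosen for the two designs. The efficient choice can be learned without a prediction model, and it can be implemented with summary data. The number of PSUs per stratum determines how many summary statistics can be fully used.

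The results have several limitations. First, efficiency is asymptotic in the number of PSUs. We make no finite-sample claim for a survey as small as one NHANES cycle, or for our ridge constant. Second, Theorem~\ref{thm:lower} concerns WR designs and the information in the two files. It does not cover an analyst who also knows exact frame totals or links between the surveys. For sampling without replacement we prove only the upper bound. Third, the populations behind \eqref{eq:finite} vary far more between strata than within them. The threshold may be higher if that ratio is bounded. Finally, both surveys must measure the shared variables in the same way.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item An, Z., Dagdoug, M., Haziza, D., and Till\'e, Y. (2026). Agnostic model-assisted estimation with machine learning for survey data. arXiv:2609.10904.
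\item Bardsley, P. and Chambers, R. L. (1984). Multipurpose estimation from unbalanced samples. \emph{Applied Statistics}, 33:290--299.
\item Bickel, P. J., Ritov, Y., and Wellner, J. A. (1991). Efficient estimation of linear functionals of a probability measure $P$ with known marginal distributions. \emph{Annals of Statistics}, 19:1316--1346.
\item Broska, D. and Howes, M. (2026). Cluster-robust prediction-powered inference. arXiv:2610.09601.
\item Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{Journal of Econometrics}, 34:305--334.
\item Chauvet, G. and Goga, C. (2022). Asymptotic efficiency of the calibration estimator in a high-dimensional data setting. \emph{Journal of Statistical Planning and Inference}, 217:177--187.
\item Chernozhukov, V., et al.\ (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 21:C1--C68.
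\item Chiba, H. and Morikawa, K. (2026). Semiparametric efficient inference under non-informative complex survey designs. arXiv:2609.17288.
\item Hidiroglou, M. A. (2001). Double sampling. \emph{Survey Methodology}, 27:143--154.
\item Hobby, C. R. and Rice, J. R. (1965). A moment problem in $L_1$ approximation. \emph{Proceedings of the American Mathematical Society}, 16:665--670.
\item Ji, W., Lei, L., and Zrnic, T. (2025). Predictions as surrogates: Revisiting surrogate outcomes in the age of AI. arXiv:2501.09731.
\item Karim, M. E. (2026). Cross-fitting for adjusted group comparisons in surveys with one sampled cluster per stratum. arXiv:2612.16125.
\item Krewski, D. and Rao, J. N. K. (1981). Inference from stratified samples: Properties of the linearization, jackknife and balanced repeated replication methods. \emph{Annals of Statistics}, 9:1010--1019.
\item Lei, L. and Ding, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. \emph{Biometrika}, 108:815--828.
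\item Lu, Y. and Wang, L. (2026). Improving efficiency of regression analyses by integrating data from population-representative surveys: A model-assisted calibration approach. arXiv:2606.31381.
\item Merkouris, T. (2004). Combining independent regression estimators from multiple surveys. \emph{Journal of the American Statistical Association}, 99:1131--1139.
\item Mickey, M. R. (1959). Some finite population unbiased ratio and regression estimators. \emph{Journal of the American Statistical Association}, 54:594--612.
\item Montanari, G. E. (1987). Post-sampling efficient QR-prediction in large-sample surveys. \emph{International Statistical Review}, 55:191--202.
\item Rao, J. N. K. (1994). Estimating totals and distribution functions using auxiliary information at the estimation stage. \emph{Journal of Official Statistics}, 10:153--165.
\item Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association}, 89:846--866.
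\item Sinai, A., Lei, L., Luo, X., and Zheng, W. (2026). How to fit predictive models for design-based inference under complex sampling. arXiv:2612.29917.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12:389--434.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\end{list}}

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\LARGE\bf Supplementary Materials}\end{center}

\section{Proofs of Efficiency of $\bo$}

\subsection{Regularity Conditions}\label{s:cond}

\begin{itemize}
\item[\bf C1.] There is a continuous function $L(v)=L_1(a)+L_2(x_2)$, with $L_1,L_2\ge1$ and $TL^3=O(1)$, such that $|u_\beta|\le L$, $|\dot u_\beta|\le L^2$ and $|\ddot u_\beta|\le L^3$ on a fixed ball around a point $\beta_0$.
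\item[\bf C2.] For every bounded continuous $f$, $Tf\to\int f\,d\mu$ and $mV_k(f)\to\Gamma_k(f)$. Also $\bFP\to\beta_0$, and $J_0=-\int\dot u_{\beta_0}d\mu$ is nonsingular. We put $\Delta_0=J_0^{-1}u_{\beta_0}$.
\item[\bf C3.] The matrices $(q_{ii'})$ are symmetric and positive semidefinite, with $\sum_{i'}|q_{ii'}|\le K\omega_i/m$. For all scalar $f,f'$,
\[
V_k(f)\le K\,Tf^2/m,\qquad
E\{(\wh V_k-V_k)(f,f')\}^2\le K\|f\|_\infty^2\,Tf'^2/m^3 .
\]
\item[\bf C4.] If $\|f_m\|_\infty=O(m^{1/8})$ and $mV_k(f_m)\to\sigma^2<\infty$ along a subsequence, then along it $\sqrt m(\wh T_k-T)f_m\xrightarrow{d}N(0,\sigma^2)$.
\end{itemize}
For logistic regression, C1 follows from bounded third moments of $x$, as assumed by Lu and Wang. The row-sum bound in C3 implies $\wh V_k(f)\le K\wh T_kf^2/m$.

Section 4 uses the next two conditions instead. Let $\xi_j=\Sigma^{-1/2}(t_jb-Et_jb)$, and let $e_j$ be the centered contribution of draw $j$ to $\mathcal L(\Theta^\top b)$. The sums run over both surveys.
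\begin{itemize}
\item[\bf C5.] The quantities $|y_i|$, $|x_i|$, $|\bFP|$ and $|J^{-1}|$ are at most $K$.
\item[\bf C6.] $\Sigma$ is nonsingular, $s^2=\tr\Omega>0$, and
\[
\sum_jE\{(|\xi_j|^2+E|\xi_j|^2)\,\xi_j\xi_j^\top\}\preceq\frac{Kd}{m}I,\qquad
\sum_jE|e_j|^4\le\frac{Ks^4}{m}.
\]
\end{itemize}

\subsection{Preliminary Lemmas}

\begin{lemma}\label{lem:design}
For a WR design, let $X_j,Y_j$ be the centered versions of the vectors $t_jf,t_jf'$. Then $\wh V_k$ is unbiased and
\begin{equation}\label{eq:vv}
E|(\wh V_k-V_k)(f,f')|^2\le\sum_j\bigl\{E(|X_j|^2|Y_j|^2)+2E|X_j|^2E|Y_j|^2\bigr\}.
\end{equation}
Conditions C3--C4 hold, with a larger constant, for WR designs. They also hold for independent strata with arbitrary designs, if each stratum sample has $\sum\omega_i\le K/m$ and an unbiased positive semidefinite variance estimator with $|q_{ii'}|\le K\omega_i\omega_{i'}$.
\end{lemma}

\begin{proof}
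Stratum $h$ contributes $\sum_jX_jY_j^\top-(r_h-1)^{-1}\sum_{j\ne j'}X_jY_{j'}^\top$ to $\wh V_k$. The second term has mean zero and is uncorrelated with the first. Its second moment is at most $2r_hE|X_j|^2E|Y_j|^2$. This proves unbiasedness and \eqref{eq:vv}.

The row sums of $(|q_{ii'}|)$ are at most $2K\omega_i/m$. We also have $|t_jf|\le K\|f\|_\infty/m$ and, by Cauchy--Schwarz, $(t_jf)^2\le(K/m)\,t_j(f^2)$. These bounds give C3, and Lindeberg's theorem gives C4.

For the last class, the same two bounds hold for the independent stratum totals $t_hf$. A stratum's covariance estimate is at most $K\,t_h|f|\;t_h|f'|$ in absolute value, and summing second moments gives C3.
\end{proof}

\begin{lemma}\label{lem:limit}
Under C1--C3 the following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item $Tf\to\int f\,d\mu$ if $f$ is $\mu$-a.e.\ continuous and $|f|=O(L^2)$.
\item $\Gamma_k$ extends to an $L^2(\mu)$-continuous positive semidefinite form. If $f$ is $\mu$-a.e.\ continuous, $|f|=O(L)$ and $T(f_m-f)^2\to0$, then $mV_k(f_m)\to\Gamma_k(f)$.
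\item $J\to J_0$, $\int u_{\beta_0}d\mu=0$ and $T|\Delta-\Delta_0|^2\to0$.
\item $(\wh T_1-T)f_m=o_p(1)$ if $|f_m|\le L^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is weak convergence together with uniform integrability of $L^2$. For (b), C3 gives $\Gamma_k(f')\le K\int f'^2d\mu$ for bounded continuous $f'$, and these functions are dense. Approximate $f$ by such an $f'$, apply (a) to $(f-f')^2$, and use the triangle inequality for $V_k^{1/2}$. Part (c) follows from (a), C1 and
\begin{equation}\label{eq:lip}
|u_\beta-u_{\beta'}|^2\le2L^3|\beta-\beta'|.
\end{equation}
For (d), truncate $f_m$ at a fixed level $M$ and use C3. The remainder has mean absolute value $O(M^{-1/2})$.
\end{proof}

\begin{lemma}\label{lem:root}
Let $S$ be a weighted sum, possibly with random and signed weights. Let $\beta_m$ and $J_m$ be deterministic, with $J_m^{-1}$ bounded. Suppose that $Su_{\beta_m}=o_p(1)$, $S\dot u_{\beta_m}=-J_m+o_p(1)$, and $S\ddot u_\beta=O_p(1)$ uniformly on a ball of fixed radius around $\beta_m$. Then, with probability tending to one, $Su_\beta=0$ has a root
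\[
\beta_m+\{I+o_p(1)\}J_m^{-1}Su_{\beta_m}.
\]
It is the root nearest to any given estimator of the form $\beta_m+o_p(1)$.
\end{lemma}

\begin{proof}
With probability arbitrarily close to one, $\beta\mapsto\beta+J_m^{-1}Su_\beta$ is a contraction of a sufficiently small ball of fixed radius into itself, with constant $1/2$. Its unique fixed point is within $2|J_m^{-1}Su_{\beta_m}|$ of $\beta_m$. A Taylor expansion finishes the proof.
\end{proof}

For positive weights, $Su_\beta$ is the gradient of a concave function, so this root is the only one.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{s:upper}

Put $\psi=\Theta^\top b$ and
\[
\wh T_Ff=\sum_{i\in s_1}\omega_iF_if(v_i)=\wh T_1f+\wh V_1(f,b)\wh\Sigma^{-1}D.
\]
Since $\Sigma\Theta=V_1(b,\Delta)$, we have the exact identity
\begin{equation}\label{eq:id}
\wh T_F\Delta=\mathcal L(\psi)+R^\top\wh\Sigma^{-1}D,
\end{equation}
where
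\[
R=\wh V_1(b,\Delta)-\wh\Sigma\Theta=(\wh V_1-V_1)(b,\Delta-\psi)-(\wh V_2-V_2)(b,\psi).
\]
For each $c$, the vector $\Theta c$ minimizes
\begin{equation}\label{eq:crit}
\theta\mapsto V_1(c^\top\Delta-\theta^\top b)+V_2(\theta^\top b)+\lambda|\theta|^2 .
\end{equation}
Comparison with $\theta=0$ gives $\Omega=O(1/m)$ and $\|\psi\|_\infty\le|\Theta|=O(m^{1/8})$.

Apply C3 to each $b_l$ and sum, using $\sum_l\|b_l\|_\infty^2\le1$. Whatever the value of $d$, this gives
\[
|R|=O_p(m^{-11/8}),\qquad|D|=O_p(m^{-1/2}),\qquad|\wh\Sigma^{-1}D|\le|D|/\lambda=O_p(m^{3/4}).
\]
The last term of \eqref{eq:id} is therefore $O_p(m^{-5/8})$. Also
\[
\max_i|F_i-1|\le(K/m)|\wh\Sigma^{-1}D|=O_p(m^{-1/4}).
\]
By C1 and Lemma~\ref{lem:limit}(d), Lemma~\ref{lem:root} applies to both $\wh T_1$ and $\wh T_F$. It gives
\[
\wh\beta_{s_1}-\bFP=\wh T_1\Delta+o_p(m^{-1/2}),\qquad\bo-\bFP=\mathcal L(\psi)+o_p(m^{-1/2}),
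\]
which proves \eqref{eq:exp}.

Truncating $c^\top\Delta$ at $m^{1/8}$ changes its centered estimated total by $o_p(m^{-1/2})$, by C1 and C3. Pass to a further subsequence on which the two survey variances, multiplied by $m$, converge. Normality then follows from C4, (A.2) and the Cram\'er--Wold device.

Finally, insert a fixed, finitely supported $\theta$ in \eqref{eq:crit}. Since $d\to\infty$ and $m\lambda\to0$, Lemma~\ref{lem:limit} gives
\[
\limsup m\,c^\top\Omega c\le\Gamma_1(c^\top\Delta_0-\theta^\top b)+\Gamma_2(\theta^\top b).
\]
The span of the dictionary is dense, so the infimum of the right side is $c^\top V^*c$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{s:lower}

For bounded continuous $f$, the draw totals are $O(1/m)$. Hence \eqref{eq:nb} implies $T'f-Tf\to0$ and $m\{V_k'(f)-V_k(f)\}\to0$. Neighbors therefore share $V^*$, and the upper bound follows from Theorem~\ref{thm:upper}.

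For the lower bound, put $f=c^\top\Delta_0$ and $\sigma^2=c^\top V^*c$. We may assume $\sigma>0$. We approximate by finitely many cells, as do Chamberlain (1987) and Bickel et al.\ (1991), and then tilt the laws of the draws. The additional difficulty is that the two tilted surveys must be exact probability samples of one finite population.

\paragraph{Step 1: the direction of the tilt.}
For an integer $\kappa$, partition $\mathcal A$ into $Q$ nonempty cells $C$ with $\mu$-null boundaries. Choose them to have diameter at most $1/\kappa$, except for one cell of probability at most $1/\kappa$. Let $\psi_\kappa$ minimize $\Gamma_1(f-\psi)+\Gamma_2(\psi)$ over functions that are constant on cells, and let $I_\kappa$ be the minimum. Such functions approximate each bounded Lipschitz function in $L^2(\mu)$, so $I_\kappa\to\sigma^2$. The normal equations give
\begin{equation}\label{eq:normal}
\Gamma_1(1_C,f-\psi_\kappa)=\Gamma_2(1_C,\psi_\kappa)\ \text{ for all }C,\qquad\Gamma_1(f,f-\psi_\kappa)=I_\kappa .
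\end{equation}

Put $\phi_1=f1\{|f|\le m^{1/4}\}-\psi_\kappa$ and $\phi_2=\psi_\kappa$. For draw $j$ of survey $k$, let
\[
S_j=\sqrt m\,(t_j\phi_k-Et_j\phi_k).
\]
Choose a rational $\epsilon\in[\epsilon_0,2\epsilon_0]$, where
\[
\epsilon_0=m^{-1}+\kappa m\max_C|V_1(1_C,\phi_1)-V_2(1_C,\phi_2)|.
\]
For fixed $\kappa$, Lemma~\ref{lem:limit}(b) and \eqref{eq:normal} show that $\epsilon\to0$.

Pick $a_C\in C$ with $L_1(a_C)\le\inf_CL_1+1$. Fix $x^0\in\mathcal X$ and put $\bar L=\max_CL(a_C,x^0)$. By a diagonal argument, we can let $\kappa=\kappa_m\to\infty$ so slowly that the $T$-mass of the exceptional cell tends to zero and
\begin{equation}\label{eq:diag}
\kappa\max_j\|S_j\|_\infty\to0,\quad
\sum_jES_j^2\to\sigma^2,\quad
mV_1(f,\phi_1)\to\sigma^2,\quad
\epsilon Q^2\bar L^3\to0 .
\end{equation}

For a function $f'$, let $\widetilde f'(a,x_2)=f'(a_C,x_2)$ when $a\in C$. Tightness, continuity and the bound $\widetilde L\le L+1$ give
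\begin{equation}\label{eq:recode}
T|\widetilde f'-f'|^2\to0\qquad\text{for continuous $f'$ with }|f'|=O(L).
\end{equation}

\paragraph{Step 2: tilting and matching the two surveys.}
For $|\theta|\le\kappa$, let $P_\theta$ have density $\prod_j(1+\theta S_j)$ with respect to the law of all draws. Under $P_\theta$ the draws are independent, and identically distributed within strata. Moreover
\begin{equation}\label{eq:tilt}
E_\theta\wh T_kf'=Tf'+\theta\sqrt m\,V_k(f',\phi_k).
\end{equation}
The \emph{record} of a draw is its list of scaled weights and observed values. We modify the records in three ways.

First, round the probabilities and scaled weights to positive rationals. Use the same weights for all $\theta$, and only finitely many probability vectors. All supports are finite, so we can make the rounding contribute $o(m^{-2})$ to every quantity below.

Second, replace each $a\in C$ by $a_C$. Let $M_C$ be the resulting expected external total of $1_C$ minus the expected internal total. By \eqref{eq:tilt}, $|M_C|\le\epsilon/\sqrt m$.

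Third, independently and with probability $\epsilon$, replace each record by a single individual with value $(a_C,x^0)$, where $C$ is uniform over the cells. Give this individual scaled weight $1/m_k$ or $2/m_k$, where $m_k$ is the number of draws in survey $k$. The larger weight has probability $1/2$ in $s_2$ and $1/2+\rho_C$ in $s_1$, where
\[
\rho_C=Q(1-\epsilon)M_C/\epsilon,\qquad|\rho_C|\le Q/\sqrt m\to0 .
\]
The expected cell totals of the two surveys now differ by $(1-\epsilon)M_C-\epsilon\rho_C/Q=0$. All probabilities and weights are rational. The draw totals of $1$ are still $O(1/m)$, because $T1\le Km_2/m$.

\paragraph{Step 3: a common finite population.}
Let $P_h(o)$ be the probability of the modified record $o$ in stratum $h$. For each $o$, create a PSU with draw probability $P_h(o)$. For each entry of $o$, with scaled weight $\omega$, place in this PSU a block of $\bar N'r_hP_h(o)\omega$ individuals having the value of that entry. Choose one integer $\bar N'$ that makes all block sizes integers, for all $\theta$ and both surveys.

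When a PSU is drawn, sample one individual uniformly from each of its blocks. Each individual then has weight exactly $\bar N'\omega$. This WR design therefore generates the modified records.

By Step 2, the two frames contain equally many individuals with $a=a_C$, for each $C$. Identify them by a bijection that preserves $a$, and take $x_2$ from the internal frame. We obtain one population with two independent WR designs, which we denote by $\mathcal P_\theta$. Its scaled totals are
\begin{equation}\label{eq:Ttheta}
T_\theta f'=(1-\epsilon)\{T\widetilde f'+\theta\sqrt m\,V_1(\widetilde f',\phi_1)\}
+\frac\epsilon Q\sum_C\Bigl(\frac32+\rho_C\Bigr)f'(a_C,x^0)+o(m^{-2}),
\end{equation}
uniformly over $|f'|\le L^3$.

\paragraph{Step 4: the neighbor property and the target.}
Take any sequence $|\theta_m|\le\kappa_m$, and couple each original draw maximally with its tilted version. For bounded continuous $f'$, the sum in \eqref{eq:nb} is
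\[
O\Bigl(\kappa\max_j\|S_j\|_\infty+T|\widetilde f'-f'|+\epsilon\Bigr)=o(1).
\]
Here we used the fact that the uncoupled part of either law is dominated by $\kappa\|S_j\|_\infty$ times the original law.

Also $T_\theta L^3\le2T(L+1)^3+2\epsilon\bar L^3+o(1)=O(1)$. By uniform integrability, $T_\theta u_{\beta_0}\to0$ and $T_\theta\dot u_{\beta_0}\to-J_0$. Lemma~\ref{lem:root} shows that the target $\beta(\theta)$ of $\mathcal P_\theta$ exists and tends to $\beta_0$. Thus $(\mathcal P_{\theta_m})$ is a neighbor of $\mathcal P$.

Now fix $\theta$. Since $T_0u_{\beta(0)}=0$, equation \eqref{eq:Ttheta} gives
\[
\sqrt m\,T_\theta u_{\beta(0)}=(1-\epsilon)\,\theta\,mV_1(\widetilde u_{\beta(0)},\phi_1)+O(\epsilon Q\bar L)+o(1).
\]
By \eqref{eq:lip}, \eqref{eq:recode} and C3, we may replace $\widetilde u_{\beta(0)}$ by $u_{\beta_0}$ at a cost of $o(1)$. Lemma~\ref{lem:root} at $\beta_m=\beta(0)$ and \eqref{eq:diag} now yield
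\begin{equation}\label{eq:deriv}
\sqrt m\,c^\top\{\beta(\theta)-\beta(0)\}\to\theta\sigma^2 .
\end{equation}

\paragraph{Step 5: the risk bound.}
By \eqref{eq:diag}, under $P_0$ we have
\[
\log\frac{dP_\theta}{dP_0}=\theta\sum_jS_j-\frac{\theta^2\sigma^2}2+o_p(1),\qquad\sum_jS_j\xrightarrow{d}N(0,\sigma^2).
\]
The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that, under this expansion and \eqref{eq:deriv}, every sequence of estimators $\wh\tau$ satisfies
\[
\sup_{H\subset\mathbb R\text{ finite}}\ \liminf_m\ \max_{\theta\in H}\ E_\theta\,\ell[\sqrt m\{\wh\tau-c^\top\beta(\theta)\}]\ \ge\ E\ell(\sigma Z).
\]
Randomized estimators are covered by adjoining an independent uniform variable to the data.

Suppose that all $\rho_C$ were set to zero in Step 2. Apart from the rounding of probabilities, the modified files would then be a randomization of the $P_\theta$ data that does not depend on $\theta$. The Kullback--Leibler divergence of the actual law of the files from that version is at most $4m\epsilon\max_C\rho_C^2\le4\epsilon Q^2\to0$.

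Since $\ell$ is bounded and $\bar N'$ does not depend on $\theta$, the risk bound holds for every microdata estimator under $\mathcal P_\theta$. Choose $|\theta_m|\le\kappa_m$ to come within $1/m$ of its largest risk. By Step 4 this gives a neighbor along which the lower limit of the risk is at least $E\ell(\sigma Z)$. \qed

\section{Proof of Theorem~\ref{thm:dim}}\label{s:dim}

\subsection{Upper Bounds}

With $\lambda=0$, both algorithms are invariant under invertible linear maps of $b$. We may therefore take $\Sigma=I$. Then $E|D|^2=d$, and C6 gives $\sum_jE|\xi_j|^4\le Kd^2/m$. By \eqref{eq:vv} and Cauchy--Schwarz,
\begin{equation}\label{eq:Rbound}
E|\wh\Sigma-I|^2\le3Kd^2/m,\qquad E|R|^2\le3Kds^2/m .
\end{equation}
If $d=o(\sqrt m)$, the last term of \eqref{eq:id} is $O_p(sd/\sqrt m)=o_p(s)$.

Now let $r=3$. We have $\wh\Sigma_l=\sum_hA_h$, where $A_h=\frac32(\xi-\xi')(\xi-\xi')^\top$ and $\xi,\xi'$ belong to the other two draws of stratum $h$. These matrices are independent and positive semidefinite, and $\sum_hEA_h=I$. Also $EA_h^2\preceq18E\{(|\xi|^2+E|\xi|^2)\xi\xi^\top\}$. By C6, $\sum_hEA_h^2\preceq vI$ with $v=6Kd/m$.

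Theorem 3.6 of Tropp (2012) states that independent symmetric random matrices satisfy
\[
P\Bigl\{\lambda_{\max}\Bigl(\sum_hX_h\Bigr)\ge t\Bigr\}\le e^{-\theta t}\tr\exp\Bigl(\sum_h\log Ee^{\theta X_h}\Bigr),\qquad\theta>0,\ t\in\mathbb R.
\]
Take $X_h=-A_h$, $t=-1/2$ and $\theta=1/(2v)$, and use $\log Ee^{-\theta A_h}\preceq-\theta EA_h+\theta^2EA_h^2/2$. For $d\le m/(48K\log m)$ this gives
\[
P\{\lambda_{\min}(\wh\Sigma_l)\le1/2\}\le de^{-1/(8v)}\le d/m\to0.
\]

Let $R_l$ be defined as $R$, with $\wh V_k^{(l)}$ in place of $\wh V_k$. The analogue of \eqref{eq:id} has remainder $\sum_lR_l^\top\wh\Sigma_l^{-1}D_l$. As in \eqref{eq:Rbound}, $E|R_l|^2=O(ds^2/m)$. The vector $D_l$ has mean zero and covariance $I/3$, and it is independent of $(R_l,\wh\Sigma_l)$. Conditioning on that pair shows that the remainder is $O_p(s\sqrt{d/m})=o_p(s)$.

It remains to pass to the root. Uniformly over scalar $f$, Cauchy--Schwarz gives
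\[
|\wh V_1(f,b)\wh\Sigma^{-1}D|\le\wh V_1(f)^{1/2}(D^\top\wh\Sigma^{-1}D)^{1/2}\le\max_i|f(v_i)|\;O_p(\sqrt{d/m}).
\]
The same bound holds for each of the three terms in Algorithm~\ref{alg:2}. Under C5, the score and its first two derivatives are bounded near $\bFP$, and $s^2=O(1/m)$. Lemma~\ref{lem:root} therefore gives \eqref{eq:oracle} in both cases.

\subsection{Lower Bound with Two PSUs per Stratum}

Both lower bounds use the following construction. The external survey is a census, in which each individual is a stratum. The release then reveals only $Tb$. The internal strata have equal sizes, PSUs are drawn uniformly and observed completely, and $\bar N=N$. Each PSU carries a number $G$ and a vector $b$. It contains two individuals, with $(x_2,y)=\pm(1,\delta G)$, where $\delta>0$ is small. Then $J=I$, the intercept is zero, and the slope $\beta_2$ is $\delta$ times the population mean of $G$. Moreover $t_j\Delta=(0,\delta G_j-\beta_2)^\top/m$.

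\paragraph{Two priors.}
Fix $m$ and $d$. Divide the $m/2$ strata into $d$ nearly equal groups, so that group $c$ has $m_c\ge m/(2d)$ draws. Give stratum $h$ a total of $2M$ PSUs. Their scores $\zeta$ are $M$ independent standard normal variables and their negatives.

For a PSU with score $\zeta$ in stratum $h$ of group $c$, let
\[
b_c=\nu_h+\zeta,\qquad G=\alpha_h+\gamma_c\zeta+\varepsilon(\zeta^2-1),
\]
and let the other coordinates of $b$ be zero. We require $\sum_{h\in c}\nu_h=0$, so that $Tb=0$ always. Give $\vartheta=(\nu,\alpha,\gamma)$ the $N(0,\tau^2I)$ law on the linear space defined by these constraints. The signs $\varepsilon=1$ and $\varepsilon=-1$ define two priors on populations.

The scores are symmetric in each stratum, so the slope column of $\Theta$ is exactly $\delta\gamma$. Let $A=\sum_j(\zeta_j^2-1)$, summed over the $m$ draws, and let $\bar\alpha$ be the mean of the $\alpha_h$. As $M\to\infty$,
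\begin{equation}\label{eq:approx}
\beta_2/\delta=\bar\alpha+o_p(1),\qquad
m\mathcal L(\Theta^\top b)/\delta=(0,\varepsilon A)^\top+o_p(1),\qquad
m^2s^2/\delta^2\xrightarrow{p}2m .
\end{equation}
The first sum in C6 tends to $\operatorname{diag}(4/m_c)\preceq(8d/m)I$. The second, divided by $s^4$, tends to $15/m$. These statements do not depend on $\delta$.

Let $M,\tau\to\infty$, and choose a deterministic $\delta=\delta(M,\tau)$ small enough that C5 holds with probability tending to one. The population then belongs to $\mathcal C_2(m,d)$ with probability tending to one. The law of the sampled scores tends to $N(0,I_m)$ in total variation, because two draws rarely come from the same pair $\pm\zeta$.

\paragraph{A reflection that preserves the data.}
Start from $\varepsilon=1$. Let $\bar\zeta_c$ be the mean sampled score in group $c$, and put
\[
\rho_h=\zeta_{h1}+\zeta_{h2}-2\bar\zeta_c,\qquad
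\zeta'_{hj}=\zeta_{hj}-\rho_h,\qquad
\nu'_h=\nu_h+\rho_h,\qquad
\gamma'_c=\gamma_c+4\bar\zeta_c .
\]
The map $\zeta\mapsto\zeta'$ reflects each stratum mean about its group mean. It is orthogonal, and it preserves the group means and the within-stratum differences. The constraints on $\nu$ and the observed values of $b$ are unchanged. Furthermore
\[
\gamma'_c-(\zeta'_{h1}+\zeta'_{h2})=\gamma_c+(\zeta_{h1}+\zeta_{h2}).
\]
Hence the primed quantities with $\varepsilon=-1$ give the same difference $G_{h1}-G_{h2}$. Define $\alpha'_h$ so that both values of $G$ agree. The two data sets are now identical. Summing $G$ over all draws gives
\begin{equation}\label{eq:gap}
m(\bar\alpha'-\bar\alpha)=2A-4B,\qquad B=\sum_cm_c\bar\zeta_c^{\,2}.
\end{equation}

The shift $\vartheta'-\vartheta$ depends on $\zeta$ only. For $\zeta\sim N(0,I_m)$, the total variation distance between the laws of $(\vartheta',\zeta')$ and $(\vartheta,\zeta)$ is therefore at most $E|\vartheta'-\vartheta|/\tau\to0$. So the two experiments can be coupled such that, with probability tending to one, both populations are in the class, the data coincide, and \eqref{eq:gap} holds with $\zeta\sim N(0,I_m)$.

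\paragraph{Conclusion.}
Let $\mathcal E_\pm=m(\widetilde\beta_2-\beta_2)/\delta$ in the two experiments. On the coupling event, $\mathcal E_+-\mathcal E_-=2A-4B+o_p(1)$. Also $(\mathcal E_+^2+\mathcal E_-^2)/2\ge(\mathcal E_+-\mathcal E_-)^2/4$. By \eqref{eq:approx} and Fatou's lemma, the supremum in \eqref{eq:finite} is at least $E(A-2B)^2/(2m)$.

Now $B\sim\chi^2_d$, and $A+m-B\sim\chi^2_{m-d}$ is independent of $B$. Thus $A-2B$ has mean $-2d$ and variance $2m$. This proves \eqref{eq:finite}.

Finally, suppose that $\widetilde\beta$ is oracle-equivalent. Since \eqref{eq:oracle} holds along every sequence, it holds uniformly over the class. Let $m\to\infty$, with $M$ and $\tau$ growing fast enough that all the approximation errors above vanish. The reflection preserves $A$, so \eqref{eq:approx} gives $\mathcal E_\pm=\pm A+o_p(\sqrt m)$. By \eqref{eq:gap}, $B=o_p(\sqrt m)$. Since $B\sim\chi^2_d$, this forces $d=o(\sqrt m)$.

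\subsection{Lower Bound with Three PSUs per Stratum}

Give each stratum $2(d+1)$ PSUs, indexed by a category $c\in\{0,\dots,d\}$ and a sign $\zeta$. Let $b$ consist of the indicators of categories $1,\dots,d$. Put $G=\gamma_c+\zeta$, where $\gamma_0=0$ and $\gamma_1,\dots,\gamma_d$ are independent and uniform on $\{\pm m(d+1)\}$. Then $|\xi_j|^2=d/m$ and $|e_j|=\delta/m$ for internal draws, and $s^2=\delta^2/m$. For small $\delta$, all these populations are in $\mathcal C_3(m,d)$, and they have the same release.

If $d\ge2m/\log m$, the expected number of unsampled categories among $1,\dots,d$ is at least $de^{-m/d}\ge d/\sqrt m\to\infty$. The indicators that categories are unsampled are negatively correlated. By Chebyshev's inequality, some category is unsampled with probability tending to one.

Changing the sign of its $\gamma_c$ leaves the data unchanged and moves $\beta_2$ by $2\delta m$. Every estimator therefore has error at least $\delta m$ with probability at least $1/2-o(1)$ under this prior. An oracle-equivalent estimator would have error $O_p(\delta/\sqrt m)$ uniformly, which is a contradiction. \qed

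\section{Proof of Theorem~\ref{thm:var}}

For scalar $f$, put
\[
\wh\theta(f)=\wh\Sigma^{-1}\wh V_1(b,f),\qquad
\wh W(f)=\wh V_1\{f-\wh\theta(f)^\top b\}+\wh V_2\{\wh\theta(f)^\top b\}.
\]
Then $c^\top\wh\Omega c=\wh W(c^\top\wh\Delta)$, and $\wh W^{1/2}$ is a seminorm. Also $\wh W\le\wh V_1$, because $\wh\theta(f)$ minimizes the sample version of \eqref{eq:crit}.

Take $f=c^\top\Delta$. Replacing $\wh\theta(f)$ by $\Theta c$ changes $\wh W(f)^{1/2}$ by at most $(c^\top R^\top\wh\Sigma^{-1}Rc)^{1/2}$. In the first setting this is $O_p(m^{-3/4})$. In the second it is $O_p(s\sqrt{d/m})$ by \eqref{eq:Rbound}, where for $r=3$ we use $\wh\Sigma=\frac13\sum_l\wh\Sigma_l$. Both bounds are $o_p(s)$.

With $\Theta c$ in place, the estimated variance differs from $c^\top\Omega c$ by $o_p(s^2)$. To see this in the first setting, truncate $f$ at $m^{1/8}$. Condition C3 then bounds the mean squared error by $O(m^{-5/2})$, and the tail has true and estimated variance $o_p(1/m)$. In the second setting, \eqref{eq:vv} and C6 bound the mean squared error by $O(s^4/m)$.

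Finally,
\[
\wh\Delta=\wh J^{-1}J\Delta+\wh J^{-1}(u_{\bo}-u_{\bFP}),\qquad\wh J^{-1}J\xrightarrow{p}I.
\]
The estimated variance of the last summand is $o_p(1/m)$ in the first setting, by \eqref{eq:lip}. It is $O_p(s^2/m)$ in the second, by C5. This proves consistency. The normal limit follows from Theorem~\ref{thm:upper} in the first setting, and from \eqref{eq:oracle}, C6 and Lyapunov's theorem in the second. \qed

\section{Calculations for Table~\ref{tab}}\label{s:ex}

Since $E(W\mid U)=U/2$, we have $\Gamma_1(W)=1/4+3/(4\bar n)$.

The outcome is a fair sign independent of $(Z_1,Z_2)$. Every limiting surrogate fit therefore has zero coefficients and scores of the form $Yf(Z_1,Z_2)$. Because $X_2$ is an independent fair sign, these scores are $\Gamma_1$-orthogonal to all functions of $(W,Z_1,Z_2)$. This gives the second row.

By the choice of $\chi$, the variables in the given list have constant conditional means given $U$. They cannot reduce the between-PSU variance $1/4$, which gives the third row.

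The last coordinate of $E(\Delta_0\mid a)$ is $H/2$, where $H=\rho\chi(Z_1)+Z_2$. The other coordinates have the form $Yf(Z_1,Z_2)$. Optimal tuning thus reduces the variance by
\[
\frac{\Gamma_1(W,H)^2}{\Gamma_1(H)}
=\frac{(\rho^2+1/\bar n)^2/4}{\rho^4+(1+\rho^2-\rho^4)/\bar n}\le\bar n^{-1/3}.
\]
The entry for $\bar n=64$ uses the exact expression.

For the last row, take $\psi=\chi(Z_1)/(2\rho)$ in \eqref{eq:Vstar}. Then $E(W-\psi\mid U)=0$, and
\[
\Gamma_1(W-\psi)=\frac1{\bar n}\Bigl(\frac12+\frac1{4\rho^2}\Bigr)=\frac1{2\bar n}+\frac{\bar n^{-1/3}}4 .
\]

\end{document}
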